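# Cube-Root Regret for Every Monotone Utility of the Wealth Path in Bounded Exchangeable and Mixing Markov Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for Online Portfolio Selection (OPS) concern final log-wealth. An investor who must stay above a floor or fund withdrawals cares about the whole wealth path, and her optimal strategy is dynamic. We ask how much extra capital one algorithm needs to match all such investors at once. An algorithm has *path regret* at most $\rho$ if, started with capital $e^\rho$, it attains at least the expected utility of every strategy started with capital $1$, for every nondecreasing utility of the wealth path.

Consider $n$ assets, $T$ periods, predictions taken from a list of size $m$, and returns in $[c,C]^n$ with $\delta=\log(C/c)\le\sqrt T$. The market is either exchangeable, or Markov with transition probabilities at least $(T+1)^{-mn}$. We give a randomized algorithm with path regret $O((T\delta)^{1/3}L^{2/3}+L)$, where $L=mn\log(T+1)$. It knows neither the utility nor the law of the market, and its static regret is $O(L)$ on every sequence. For concave utilities, a deterministic polynomial-time algorithm attains the same order, with $\log(T+n)$ in place of $\log(T+1)$.

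For $\log 3\le\delta\le T^2$ we prove a lower bound of $\Omega((T\delta)^{1/3})$. It holds for two assets, i.i.d. returns and concave utilities, even when the predicted distribution is exactly right. So for fixed $n,m$ and $\log3\le\delta\le\sqrt T$, the minimax path regret is $(T\delta)^{1/3}$ up to a factor $O(\log^{2/3}T)$.

**Keywords:** Online portfolio selection, Predicted returns, Expected utility, Stochastic dominance, Tracking regret.

## 1. Introduction

We work in the model of OPS with predicted returns of Putta and Agrawal (2025), which extends the game of Cover (1991).

---

**OPS with Predictions - Interaction Protocol:**

Start with wealth $W_0=1$. For $t=1,\dots,T$:

1. A predicted return distribution $D_t$ is announced.
2. The investor chooses $w_t\in\Delta_n$ using $D_t$ and the past.
3. The returns $r_t$ are revealed, and $W_t=W_{t-1}\,r_t^\top w_t$.

---

Putta and Agrawal seek to unite expected utility maximization with regret minimization. Their algorithm BoB-OPS takes one utility function and nearly matches the *log-wealth* of the investor who maximizes it period by period. This leaves a basic question open. Can a regret minimizer match a fully informed investor by that investor's own criterion, whatever the criterion is?

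Many criteria depend on the entire path $W=(W_1,\dots,W_T)$. We call any coordinatewise nondecreasing Borel function $\Phi:(0,\infty)^T\to\mathbb R$ a *path utility*. Examples are:

- staying above a floor, $\mathbf 1\{W_t\ge f_t\text{ for all }t\}$;
- reaching a goal at some time, $\mathbf 1\{\max_tW_t\ge x\}$;
- funding withdrawals $c_t\ge0$ without ruin, $\mathbf 1\{\sum_tc_t/W_t\le1\}$;
- non-separable utilities such as $-\prod_tW_t^{-\lambda_t}$ with $\lambda_t\ge0$.

A *strategy* is any non-anticipating, possibly randomized, choice of portfolios. It may be tailored to $\Phi$ and to the true law of the market. For random paths, write $S\preceq S'$ if $\mathbb E\Phi(S)\le\mathbb E\Phi(S')$ for all path utilities $\Phi$.

**Definition.** In a given market, the *path regret* of an algorithm with wealth path $A$ is the infimum of all $\rho$ such that $S\preceq e^\rho A$ for the wealth path $S$ of every strategy. Its *risk-averse path regret* is defined in the same way, using only concave $\Phi$.

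By Strassen's theorem (1965), $S\preceq e^\rho A$ means that the two laws can be coupled so that $S_t\le e^\rho A_t$ for all $t$ simultaneously. It is an exact comparison of laws, which includes events of exponentially small probability. It does not compare the two investors on the same realized returns.

### 1.1. Notation and Market Models

Throughout, $n,T\ge2$ and $\Delta_n$ is the probability simplex. Predictions come from a known list, identified with $[m]$, and they need not be accurate. Unless stated otherwise, returns lie in $[c,C]^n$ with $0<c<C$. We put

$$z_t=(D_t,r_t),\qquad \delta=\log(C/c),\qquad N=(T+1)^{mn},\qquad L=\log N .$$

A *rule* is a map $u:[m]\to\Delta_n$, and it earns $r_t^\top u(D_t)$ in round $t$. For $m=1$ a rule is a constant rebalanced portfolio.

We study two kinds of market.

- **Exchangeable.** The law of $(z_1,\dots,z_T)$ is invariant under permutations. This includes i.i.d. markets and adversarial sequences presented in random order.
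- **Mixing Markov.** The first prediction has law $\phi_0$. Given the past and $D_t$, the return $r_t$ has a law $P(\cdot\mid D_t)$. Given the past and $z_t$, the next prediction has law $\phi(z_t,\cdot)$. All values of $\phi_0$ and $\phi$ are at least $1/N$.

The second model allows very persistent regimes. It also lets today's return move tomorrow's prediction, which is the source of intertemporal hedging (Merton, 1973).

## 2. Prior Works and Our Contributions

### 2.1. Regret Bounds for Log-Wealth

Cover's Universal Portfolio has static regret $O(n\log T)$, and Cover and Ordentlich (1996) extend it to rules. VB-FTRL (Jézéquel et al., 2022) has regret $O(n\log(T+n))$ in polynomial time. Jouanne et al. (2026) attain this order with a cost per round independent of $T$.

Changing comparators are treated by Singer (1997), Herbster and Warmuth (1998), Hazan and Seshadhri (2009), and recently Zhang et al. (2026). These bounds are sublinear only when the comparator's movement is limited. Our competitors may change their portfolios arbitrarily in every round.

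### 2.2. Guarantees for Other Utilities

Samuelson (1971) stressed that maximizing growth does not maximize other utilities, even over long horizons. Bell and Cover (1988) show that the log-optimal portfolio, after fair randomization, is optimal in games whose payoff depends on a ratio of two wealths. Cuchiero et al. (2019) compare the growth rates of universal and model-based portfolios, and Lam (2024) gives asymptotic guarantees for mean-variance criteria. In offline optimization, Goel and Meyerson (2006) approximate all symmetric concave objectives at once.

BoB-OPS (Putta and Agrawal, 2025) has $O(\log T)$ log-wealth regret against one expected utility investor, together with $O(n\log T)$ static regret. We know of no earlier bound that holds for all monotone utilities of the wealth path.

### 2.3. Path Regret Bounds

Table 1 lists our results. They have three consequences for the markets above.

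- One algorithm serves every monotone preference. For fixed $n,m,\delta$, the price is $\tilde O(T^{-2/3})$ in log-wealth per period.
- Knowing the law of the market does not improve the worst-case exponent $1/3$. The price is already forced by not knowing the utility.
- Low static regret does not imply sublinear path regret, even for risk-averse investors. For them, low tracking regret does.

**Table 1: Path regret bounds.** Upper bounds are for exchangeable or mixing Markov markets with $\delta\le\sqrt T$. Here $\tilde L=mn\log(T+n)$.

| Algorithm | Utilities | Path regret | Run-time per round |
|---|---|---|---|
| Lottery Fixed Share (Theorem 2) | monotone | $O((T\delta)^{1/3}L^{2/3}+L)$ | $T^{O(mn)}$ |
| Restarted VB-FTRL (Theorem 4) | concave monotone | $O((T\delta)^{1/3}\tilde L^{2/3}+\tilde L)$ | $\mathrm{poly}(n,m,T)$ |
| Any algorithm, $\log3\le\delta\le T^2$ (Theorem 5) | concave monotone | $\Omega((T\delta)^{1/3})$ in some market | any |
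| Universal Portfolio (Proposition 6) | concave monotone | $\Omega(T)$ in some market | |

### 2.4. Techniques

The main step shows that *every* strategy is dominated in law, up to a wealth factor, by the best schedule that switches about $T^{1/3}$ times among randomized rules. The reason is monotonicity. To dominate a log-wealth path it suffices to dominate its concave majorant, and $K$ chords approximate the majorant within $T\delta/K^2$. Each chord costs $O(L)$. A parallel argument with convex minorants controls rare failures. An isoperimetric inequality then removes the remaining error in probability.

Several ingredients are classical:

- the expansion of wealth into all-in bets (Cover and Ordentlich, 1996);
- conditioning a Markov chain on its transitions (Diaconis and Freedman, 1980);
- the cycle lemma (Spitzer, 1956);
- canonical paths (Jerrum and Sinclair, 1989).

The lower bound uses the standard exponential tilt that relates power utility to log utility. It ends with a hypercube argument like that for online isotonic regression (Kotłowski et al., 2016).

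## 3. Lottery Fixed Share

Let $\mathcal G$ be the set of rules whose portfolios all have the form $k/\|k\|_1$, with $k\in\mathbb Z_{\ge0}^n$ and $1\le\|k\|_1\le T$. Let $\mathcal B$ be the set of fractions in $[0,1]$ with denominator at most $T$. Both sets have at most $N$ elements.

A *ticket* of type $(u,\beta)\in\mathcal G\times\mathcal B$ draws a fresh rule in every round. With probability $1-\beta$ it uses $u$. With probability $\beta$ it is *bold*: for each prediction $d$ it draws one asset from $u(d)$ and holds only that asset. In either case its expected portfolio is $u(d)$.

The algorithm runs Fixed Share (Herbster and Warmuth, 1998; Singer, 1997) on a pool of tickets.

---

**Algorithm 1:** Lottery Fixed Share

Create $2N^{16}$ independent tickets of each type. Call their total number $M$, and give each an account holding $1/M$.

**for** $t=1$ *to* $T$ **do**

1. Receive $D_t$. Every ticket draws its rule.
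2. Play the average of the tickets' portfolios, weighted by their accounts.
3. Observe $r_t$ and multiply each account by its ticket's return.
4. Collect a fraction $1/(T+1)$ of each account and divide the total equally among the accounts.

**end**

---

### 3.1. Lottery Fixed Share Regret Bound

A *schedule with $k$ pieces* divides the rounds into $k$ intervals and follows one ticket on each. Let $B^{(k)}_t$ be the largest wealth at time $t$ of a schedule with at most $k$ pieces.

**Theorem 1** *Let the market be exchangeable or mixing Markov, with $\delta\le\sqrt T$. For every integer $K\ge1$ and every strategy with wealth path $S$,*

$$S\;\preceq\;\exp\!\Big(\frac{T\delta}{K^2}+30KL+2\delta\Big)\,B^{(3K)} .$$

**Theorem 2** *In every exchangeable or mixing Markov market with $\delta\le\sqrt T$, the path regret of Algorithm 1 is at most*

$$\rho^\star=40\,(T\delta)^{1/3}L^{2/3}+87L .$$

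*On every sequence of predictions in $[m]$ and returns in $\mathbb R_+^n$, its wealth is at least $e^{-21L}$ times that of any fixed rule.*

The algorithm does not use $c$ or $C$, so the first bound adapts to the range of the market. The second is a robustness guarantee that needs no stochastic assumption. One can also hand half of the initial capital to any given expected utility investor. This adds $\log2$ to both bounds and secures half of her wealth on every sequence.

The lower bound on the transition probabilities can be dropped at the cost of a small error.

**Corollary 3** *In a Markov market with $\delta\le\sqrt T$ and arbitrary $\phi_0,\phi$, the wealth $A$ of Algorithm 1 satisfies $\mathbb E\Phi(S)\le\mathbb E\Phi(e^{\rho^\star}A)+2mT/N$ for every strategy and every path utility with values in $[0,1]$.*

## 4. Tracking Regret and Risk-Averse Investors

For concave utilities the tickets are needed only in the analysis. Let $W^{(k)}_t$ be the largest wealth at time $t$ of a piecewise constant sequence of rules with at most $k$ pieces. A deterministic algorithm has *tracking regret* $\mathcal R(k)$ if $A_t\ge e^{-\mathcal R(k)}W_t^{(k)}$ for all $t\le T$, on every sequence.

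**Theorem 4** *Let the market be exchangeable or mixing Markov, with $\delta\le\sqrt T$. An algorithm with tracking regret $\mathcal R$ has risk-averse path regret at most*

$$\min_{K\ge1}\Big\{\mathcal R(3K)+\frac{T\delta}{K^2}+87KL+2\delta\Big\}.$$

*In particular, a deterministic algorithm running in time $\mathrm{poly}(n,m,T)$ has risk-averse path regret $O((T\delta)^{1/3}\tilde L^{2/3}+\tilde L)$, where $\tilde L=mn\log(T+n)$.*

## 5. Lower Bounds with Exact Predictions

In this section returns are i.i.d. and $D_t$ is their true law.

**Theorem 5** *There is an absolute constant $c_0>0$ with the following property. For $\log3\le\delta\le T^2$, there is a two-asset i.i.d. market with $\log(C/c)\le\delta$ in which every algorithm has risk-averse path regret at least $c_0(T\delta)^{1/3}$. The algorithm may be randomized and may know the law.*

Duplicating an asset extends the bound to every $n\ge2$. In these markets the returns within any one round differ by a factor of $3$. So the within-round ratio $R$ used by Putta and Agrawal (2025) cannot replace $C/c$ in Theorem 2: at $\delta=T^2$ the path regret is linear although $R=3$.

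**Proposition 6** *Let $r_t=(3,1)$ with probability $0.9$ and $r_t=(1,3)$ otherwise. Any algorithm whose final wealth never exceeds that of the best constant rebalanced portfolio, such as Cover's, has risk-averse path regret $\Omega(T)$.*

## 6. Conclusion

For exchangeable and mixing Markov markets with fixed $n,m$ and $\log3\le\delta\le\sqrt T$, matching every strategy under every monotone path utility costs $\tilde\Theta((T\delta)^{1/3})$ in log-capital.

A factor $\log^{2/3}T$ separates our bounds, and we have not determined the dependence on $n$ and $m$. For non-concave utilities our algorithm is polynomial only for fixed $mn$, and the degree is large. Infinite prediction sets are not covered. Neither are criteria that fail to be monotone in the wealth path, such as drawdown or a general sum of one-period utilities.

## Appendix A. Decks and Chords

We often use $N\ge(T+1)^2\ge\max(9,4T)$.

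### A.1. Strategies on a Shuffled Deck

A *deck* consists of $\ell\le T$ labelled cards. Card $j$ carries a prediction $D_j$, a return vector $r_j$ and an *exit* in $[m]$. A *tour* is an ordering in which each card's exit equals the prediction on the next card, the last card being followed by the first. We consider only decks that have a tour.

Let $\ell_d$ be the number of cards with prediction $d$. Products over $d$ run over those with $\ell_d>0$. View the cards as edges from prediction to exit. The BEST theorem (van Aardenne-Ehrenfest and de Bruijn, 1951) says that a connected Eulerian directed multigraph with out-degrees $\ell_d$ has $a\prod_d(\ell_d-1)!$ Eulerian circuits, where $a\ge1$ is its number of spanning arborescences with a given root. Each circuit has $\ell$ starting points, so

$$\#\{\text{tours}\}\ \ge\ \ell\prod_d(\ell_d-1)!. \tag{1}$$

Deal a uniformly random tour to a strategy that knows the deck and sees the earlier cards and the current prediction. Let $G$ be the factor by which its wealth grows. For $\chi\in[n]^\ell$ and $u\in\mathcal G$, define

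$$g(\chi)=\prod_jr_j(\chi_j),\qquad \pi_u(\chi)=\prod_ju(D_j)(\chi_j),\qquad V=\max_{u\in\mathcal G}\prod_jr_j^\top u(D_j).$$

Note that $V=\max_u\mathbb E_{\pi_u}g$.

**Lemma 7** *For nonnegative returns and every convex $\varphi\ge0$, we have $\mathbb E\varphi(G)\le N^2\max_{u\in\mathcal G}\mathbb E_{\pi_u}\varphi(g)$. In particular, $\mathbb EG\le N^2V$.*

**Proof** For each possible history, independently draw an asset from the portfolio that the strategy would choose. Holding the drawn assets is an all-in strategy. Let $\chi_j$ be the asset it holds on card $j$. Then $G=\mathbb E[g(\chi)\mid\text{tour}]$, so $\mathbb E\varphi(G)\le\mathbb E\varphi(g(\chi))$.

Fix the draws and a vector $\chi$. Let class $(d,i)$ consist of the cards with $D_j=d$ and $\chi_j=i$, and let $k_{d,i}$ be its size. A tour that produces $\chi$ is determined by its first prediction and the order within each class. Indeed, the past determines the current prediction $d$ and the chosen asset $i$, so the next card is the first unused card of class $(d,i)$. Hence at most $\ell\prod_{d,i}k_{d,i}!$ tours produce $\chi$. By (1),

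$$\Pr(\chi)\le\prod_d\ell_d\binom{\ell_d}{k_{d,1},\dots,k_{d,n}}^{-1}.$$

Take $u\in\mathcal G$ with $u(d)=k_d/\ell_d$. Among the at most $(\ell_d+1)^{n-1}$ count vectors of $\ell_d$ draws from $u(d)$, the vector $k_d$ is a most likely one. Therefore

$$\binom{\ell_d}{k_d}^{-1}\le(\ell_d+1)^{n-1}\prod_iu(d)(i)^{k_{d,i}}.$$

This gives $\Pr(\chi)\le N\pi_u(\chi)\le N\sum_{u'\in\mathcal G}\pi_{u'}(\chi)$. Multiply by $\varphi(g(\chi))$, sum over $\chi$, and use $|\mathcal G|\le N$. ∎

Put $\Gamma=2N^{14}$, so that $e\Gamma\le N^{15}$. Let $f(x)$ be the probability that some ticket in the pool grows by at least $x/\Gamma$ on the deck. This probability does not depend on the tour.

**Lemma 8** *Let the returns be positive. If $x\le\Gamma V$, then $f(x)=1$. If $x>\Gamma V$, then $f(x)\ge N^{12}\Pr(G\ge x)$ for every strategy.*

**Proof** The first claim follows from the tickets with $\beta=0$.

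For the second, put $q=\Pr(G\ge x)$ and $y=x/2>V$. Lemma 7 and Markov's inequality give $N^{12}q\le1/2$. Lemma 7 with $\varphi(g)=(g/y-1)_+$ gives a rule $u$ with

$$\mathbb E_{\pi_u}[g;\,g\ge y]\ \ge\ qy/N^2 .$$

Draw $\chi\sim\pi_u$ and an independent uniform ranking of the cards. Let $Y_\tau$ be the growth from holding asset $\chi_j$ on the first $\tau$ cards of the ranking and following $u$ on the rest. This is a martingale with $Y_0\le V<y$ and $Y_\ell=g(\chi)$. Also $Y_{\tau+1}\le TY_\tau$, because the positive weights of $u$ are at least $1/T$. Stopping when $Y$ first reaches $y$ yields

$$\mathbb E_{\pi_u}[g;\,g\ge y]\le Ty\sum_{\tau=1}^\ell\Pr(Y_\tau\ge y).$$

So $\Pr(Y_\tau\ge y)\ge q/(N^2T^2)$ for some $\tau$.

A ticket of type $(u,\tau/\ell)$ is bold on exactly $\tau$ cards with probability at least $1/(T+1)$, and these cards then form a uniform subset. It therefore reaches $y$ with probability at least $q/N^4$. There are $2N^{16}$ independent copies and $y\ge x/\Gamma$. Thus $f(x)\ge1-e^{-2N^{12}q}\ge N^{12}q$, since $1-e^{-2z}\ge z$ on $[0,1/2]$. ∎

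### A.2. Chords and Rotations

A *partition* $\Pi$ divides the rounds into intervals, called blocks. For a function $x$ on $\{0,\dots,T\}$, let $x^\Pi$ be its linear interpolation through time $0$ and the ends of the blocks.

**Lemma 9** *If the increments of $x$ lie in an interval of length $\delta$, then some partition with at most $K$ blocks satisfies $x^\Pi\ge x-h$, where $h=T\delta/K^2$.*

**Proof** Let $\hat x$ be the least concave majorant of $x$. It agrees with $x$ at its vertices, which include $0$ and $T$, and its slope falls by at most $\delta$ in total. Set $t_0=0$. Let $t_{j+1}$ be the farthest vertex such that the chord over $[t_j,t_{j+1}]$ is within $h$ of $\hat x$. This gives a partition with $x^\Pi\ge x-h$. Suppose it has $k\ge2$ blocks.

A concave function exceeds its chord by at most a quarter of the interval's length times the fall in slope. By maximality, length times fall exceeds $4h$ on each $[t_j,t_{j+2}]$. There are $\lfloor k/2\rfloor$ such intervals with disjoint interiors. The Cauchy–Schwarz inequality gives $2\sqrt h\lfloor k/2\rfloor<\sqrt{T\delta}=K\sqrt h$. Hence $k\le K$. ∎

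**Lemma 10** (Cycle lemma) *Every finite real sequence has a cyclic rotation whose partial sums all lie on or above their chord, and one whose partial sums all lie on or below it.*

**Proof** Start just after an index at which the partial sum minus the chord is smallest, respectively largest. ∎

## Appendix B. Proofs from Section 3 and Section 4

By conditioning on its random seed, we may assume that the competing strategy is deterministic. An exchangeable market is a mixture of uniform shuffles of fixed lists, so in that case we may also assume that the market is one such shuffle.

Let $\omega_t$ record the rules drawn by all tickets in round $t$. The $\omega_t$ are i.i.d. and independent of the market. An *outcome* is the sequence $(z_t,\omega_t)_{t\le T}$. Put

$$s=\log S,\qquad b=\log B^{(3K)},\qquad h=T\delta/K^2,\qquad \rho=h+30KL .$$

Both $s$ and $b$ vanish at time $0$ and have increments in $[\log c,\log C]$. Fix a Borel set $\mathcal U\subseteq\mathbb R^T$ that is closed under increasing coordinates. Define the events

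$$Y=\{s\in\mathcal U\},\quad Z=\{b+\rho\in\mathcal U\},\quad Z^+=\{b+\rho+2\delta\in\mathcal U\},\quad E=Y\setminus Z .$$

Our goal is $\Pr(Y)\le\Pr(Z^+)$. By monotonicity of $\mathcal U$,

$$\text{on }E,\text{ there is a time }t\text{ with }s_t>b_t+\rho. \tag{2}$$

**Lemma 11** *We have (a) $\Pr(E)\le2N^{-2}\Pr(Y^c)$ and (b) $\Pr(E)\le N^{-2}\Pr(Z)$.*

**Proof** In both models the market is a mixture of laws of the following form. A list of $T$ labelled cards $(D,r)$ is fixed, and each ordering has probability proportional to

$$\phi_0(D_1)\prod_{t<T}\phi(z_t,D_{t+1}), \tag{3}$$

with all factors in $[1/N,1]$. In the exchangeable case all factors equal $1$. In the Markov case, (3) is the density with respect to the $T$-th power of a single measure, and we average over permutations. Both claims are linear in the law, so we fix the list.

*Cells.* Let $\Pi$ be a partition with $j$ blocks. Give each card, as its exit, the prediction on the cyclically next card of its block. Each block $I$ then holds a deck, and we write $V(I)$ for its value $V$. Two outcomes belong to the same *$\Pi$-cell* if every block holds the same deck in both.

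On a cell $O$, let $\mu_O$ be the law under which the blocks are independent uniform tours and $\omega$ is independent with its usual law. This law is invariant under rotating the pairs $(z_t,\omega_t)$ cyclically within blocks. There are at most $T^j$ such rotations.

The product of $\phi(z,\text{exit of }z)$ over all cards is constant on $O$. The weight (3) is obtained from it by deleting $j$ factors and inserting $j$ others. So the ratio of the true law to $\mu_O$ varies on $O$ by a factor of at most $N^{2j}$. For any events $F,F'$ it follows that

$$\mu_O(F)\le\eta\,\mu_O(F')\quad\Longrightarrow\quad\Pr(F\cap O)\le N^{2j}\eta\Pr(F'\cap O). \tag{4}$$

*Proof of (a).* Take an outcome $o\in E$. Lemma 9, applied to $-b(o)$, gives a partition $\Pi$ with at most $K$ blocks and $b(o)^\Pi\le b(o)+h$. Mark the $\Pi$-cell $O$ that contains $o$. As $o$ varies, the marked cells cover $E$.

On $O$, let $v$ be the log-wealth path of using, in each block $I$, a fixed rule that attains $V(I)$. Then $v\le b$ throughout $O$. The function $v^\Pi$ is the same for all outcomes in $O$, so

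$$v^\Pi\le b(o)+h. \tag{5}$$

Let $\mathcal H$ be the event that $s_t>v_t+7KL$ for some $t$. Modify the competitor so that it follows the rules of $v$ after the first such time. On $\mathcal H$ its final wealth exceeds $N^{7K}\prod_IV(I)$. Lemma 7, applied block by block, bounds its $\mu_O$-expected final wealth by $N^{2K}\prod_IV(I)$. Hence $\mu_O(\mathcal H)\le N^{-5K}$. By (2) and $v\le b$, we have $E\cap O\subseteq\mathcal H$.

By Lemma 10, every outcome in $O$ has a rotation on which $v\le v^\Pi$. So $\mu_O(v\le v^\Pi)\ge T^{-K}$. If $v\le v^\Pi$ and $\mathcal H$ fails, then (5) gives

$$s\le v^\Pi+7KL\le b(o)+\rho .$$

Since $b(o)+\rho\notin\mathcal U$, this forces $s\notin\mathcal U$. Therefore $\mu_O(Y^c)\ge T^{-K}-N^{-5K}\ge T^{-K}/2$.

Now (4) gives $\Pr(E\cap O)\le2T^KN^{-3K}\Pr(Y^c\cap O)$ for every marked cell. There are at most $T^K$ partitions, and the cells of each one are disjoint. Summing and using $T^2\le N$ proves (a).

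*Proof of (b).* Take an outcome in $E$. Lemma 9 gives a partition $\Pi$ with at most $K$ blocks and $s^\Pi\ge s-h$. Write $S(I)$ for the competitor's growth over an interval $I$. Call $I$ *lucky* if $S(I)>e\Gamma V(I)$.

Scan the rounds from left to right. Close the current interval at each block end of $\Pi$. Until $K$ lucky intervals have been closed, also close it as soon as it is lucky. This produces a refinement $\Pi'$ with at most $2K$ blocks.

At least $K$ blocks of $\Pi'$ are lucky. Suppose not. Then no proper initial part of a block is lucky. Split off the last round of every lucky block. On a single round $S(I)\le V(I)$, because $\mathcal G$ contains the rules that hold one asset. So for each $t$, the first $t$ rounds split into at most $3K$ intervals. At most $2K$ of them have $S(I)\le e\Gamma V(I)$, and the rest have $S(I)\le V(I)$. Then $s_t\le b_t+30KL$ for all $t$, contradicting (2).

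Assign to the outcome the *signature*

$$\sigma=\big(\Pi,\ \Pi',\ (x_I)_{I\in\Pi'}\big),\qquad x_I=\lfloor\log S(I)\rfloor .$$

Each $x_I$ has at most $T\delta+2\le N$ possible values. So there are at most $T^{2K}N^{2K}\le N^{3K}$ signatures. Fix one that occurs, and let $E_\sigma$ be the part of $E$ that has it. Let $F_\sigma$ be the event that, on every $I\in\Pi'$, some ticket grows by at least $e^{x_I}/\Gamma$.

First we compare $E_\sigma$ with $F_\sigma$. Let $O$ be a $\Pi'$-cell that meets $E_\sigma$. The values $V(I)$ are constant on $O$, and at least $K$ blocks have $e^{x_I}>\Gamma V(I)$. Under $\mu_O$ the pool succeeds on different blocks independently, with probabilities $f_I$. Given the earlier blocks, Lemma 8 bounds the probability of $S(I)\ge e^{x_I}$ by $f_I$ on every block, and by $N^{-12}f_I$ on those $K$ blocks. Hence $\mu_O(E_\sigma)\le N^{-12K}\mu_O(F_\sigma)$. Applying (4) with $j\le2K$ and summing over cells,

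$$\Pr(E_\sigma)\le N^{-8K}\Pr(F_\sigma). \tag{6}$$

Next we compare $F_\sigma$ with $Z$. Fix $o\in E_\sigma$ and take any outcome in $F_\sigma$. Its successful tickets form a schedule with one piece for each block of $\Pi'$. At every block end $t$ of $\Pi$, the log-wealth of this schedule is at least

$$s_t(o)-2K\log(e\Gamma)\ \ge\ s_t(o)-30KL .$$

Within each block of $\Pi$, rotate the pairs $(z_t,\omega_t)$ together with the ticket labels, so that the schedule's log-wealth stays on or above its chord. Lemma 10 allows this. Each block gains at most one piece, so the rotated schedule has at most $3K$ pieces. The rotated outcome therefore satisfies

$$b\ \ge\ s(o)^\Pi-30KL\ \ge\ s(o)-\rho .$$

Since $s(o)\in\mathcal U$, the rotated outcome lies in $Z$. Thus $\mu_O(F_\sigma)\le T^K\mu_O(Z)$ on every $\Pi$-cell $O$, and (4) gives $\Pr(F_\sigma)\le N^{3K}\Pr(Z)$.

Combining this with (6) and summing over signatures gives $\Pr(E)\le N^{3K-8K+3K}\Pr(Z)\le N^{-2}\Pr(Z)$. ∎

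**Lemma 12** $\Pr(Z^+\setminus Z)\ge\Pr(Z)\Pr(Z^c)/(TN)$.

**Proof** We join two independent outcomes by a chain in which consecutive outcomes differ in at most two rounds. One step then changes each coordinate of $b$ by at most $2\delta$. With probability $\Pr(Z^c)\Pr(Z)$ the chain starts outside $Z$ and ends inside. In that case the outcome just before the first entry lies in $Z^+\setminus Z$. It remains to construct the chain and take a union bound.

For a uniform shuffle, swap the card in position $t$ with the card in a uniform position of $\{t,\dots,T\}$, for $t=1,\dots,T-1$. Then resample $\omega_1,\dots,\omega_T$ in turn. Every outcome in the chain has the original law, and the last is independent of the first. So $\Pr(Z)\Pr(Z^c)\le2T\Pr(Z^+\setminus Z)$.

For a mixing Markov market, take independent outcomes $o,o'$. For $0\le t\le T$, let $o^{(t)}$ use $o'$ in rounds up to $t$ and $o$ afterwards. For $0<t<T$, the density of $o^{(t)}$ with respect to the original law is the marginal probability of its prediction $D_{t+1}$ divided by $\phi(z_t,D_{t+1})$. This is at most $N$. So $\Pr(Z)\Pr(Z^c)\le TN\Pr(Z^+\setminus Z)$. ∎

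**Proof of Theorem 1** Put $p=\Pr(Z)$. If $\Pr(Y)\le p$, then $\Pr(Y)\le\Pr(Z^+)$ because $Z\subseteq Z^+$. Otherwise $\Pr(Y^c)<1-p$, and Lemma 11 gives

$$\Pr(E)\le\frac{2\min(p,1-p)}{N^2}\le\frac{4p(1-p)}{N^2}\le\frac{p(1-p)}{TN}.$$

By Lemma 12, $\Pr(Y)\le p+\Pr(E)\le\Pr(Z^+)$.

Given a path utility $\Phi$, apply this to $\mathcal U=\{x:\Phi(e^{x_1},\dots,e^{x_T})>y\}$ and integrate over $y$. The expectations are finite because the wealth paths lie in a compact box. ∎

**Proof of Theorem 2** We have $M\le2N^{18}$, so $(T+1)M\le N^{19}$. Trace the money that flows along a schedule with at most $k$ pieces. It starts at $1/M$, is multiplied by $1/((T+1)M)$ at each switch, and keeps at least the fraction $T/(T+1)$ in every other round. Hence

$$A_t\ \ge\ \frac{1}{eM}\big((T+1)M\big)^{-(k-1)}B_t^{(k)}\ \ge\ N^{-19k}B^{(k)}_t. \tag{7}$$

By Theorem 1, the path regret is at most $T\delta/K^2+87KL+2\delta$ for every $K$. Take $K=\lceil\frac13(T\delta/L)^{1/3}\rceil$. The first two terms sum to at most $38(T\delta)^{1/3}L^{2/3}+87L$. Also $\delta\le(T\delta)^{1/3}$ because $\delta\le\sqrt T$, and $L\ge1$. This gives $\rho^\star$.

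For the second claim, turn any sequence into a deck by assigning exits cyclically. The growth of a fixed rule does not depend on the order, so it is at most $N^2V$ by Lemma 7. Now use (7) with $k=1$. ∎

**Proof of Corollary 3** Replace $\phi$ by $(1-m/N)\phi+1/N$, and do the same for $\phi_0$. The new market is mixing Markov. It can be coupled to agree with the old one except with probability $mT/N$. Apply Theorem 2 to it and pay this error on each side. ∎

**Proof of Theorem 4** Let $\Sigma_t$ be the sum of the wealths of all schedules with at most $k=3K$ pieces. Then $B^{(k)}\le\Sigma$, and there are at most $(TM)^k\le N^{19k}$ schedules. Ticket draws are independent across rounds. So, given the market, the expected wealth of a schedule is the wealth of a piecewise constant sequence of rules. It follows that

$$\mathbb E[\Sigma_t\mid z_1,\dots,z_T]\le N^{57K}W_t^{(3K)}\le N^{57K}e^{\mathcal R(3K)}A_t .$$

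For concave $\Phi$, Theorem 1 and the conditional Jensen inequality give the first claim.

For the second claim we use the standard restart construction. VB-FTRL runs in polynomial time and has static regret $\mathcal R_0=O(n\log(T+n))$ on every sequence of length $T$ (Jézéquel et al., 2022). Padding with all-ones returns gives the same bound for shorter sequences.

A *fund* runs one copy of VB-FTRL for each prediction value. Start with one fund. After every round, move a fraction $1/(T+1)$ of each fund's wealth into one newly started fund. Tracing the money as in (7) gives $\mathcal R(k)\le k(m\mathcal R_0+\log(T+1))=O(k\tilde L)$. Take $K=\lceil(T\delta/\tilde L)^{1/3}\rceil$. ∎

## Appendix C. Proofs from Section 5

Our markets have $r=\xi\cdot(3,1)$ or $r=\xi\cdot(1,3)$, where $\xi>0$ takes finitely many values. Call the two cases *signs* $+$ and $-$. A portfolio corresponds to a number $q\in[1/4,3/4]$. Its return $X$ is $4\xi q$ on sign $+$ and $4\xi(1-q)$ on sign $-$.

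For $\gamma\in[1,2]$, define $q(\gamma)$ by

$$\log\frac{q(\gamma)}{1-q(\gamma)}=\frac{\psi}{1+\gamma},\qquad \psi=\log\frac{\mathbb E[\xi^{-\gamma};+]}{\mathbb E[\xi^{-\gamma};-]}. \tag{8}$$

When $q(\gamma)\in[1/4,3/4]$, let $Q_\gamma$ be the one-round law reweighted in proportion to $X^{-\gamma}$, where $X$ is the return of portfolio $q(\gamma)$. By (8), $Q_\gamma(+)=q(\gamma)$.

**Lemma 13** *Let $2\ge\gamma_1\ge\dots\ge\gamma_T\ge1$, with every $q(\gamma_t)\in[1/4,3/4]$, and let $Q=\bigotimes_tQ_{\gamma_t}$. Let $S$ be the wealth from playing $q(\gamma_t)$ in round $t$. An algorithm with portfolios $\hat q_t$ and wealth $A$ has risk-averse path regret at least*

$$\tfrac12\,\mathbb E_Q\log(S_T/A_T)\ \ge\ \sum_t\mathbb E_Q\big(q(\gamma_t)-\hat q_t\big)^2 .$$

**Proof** Put $\gamma_{T+1}=0$ and $\lambda_t=\gamma_t-\gamma_{t+1}\ge0$. The path utility $\Phi(W)=-\prod_tW_t^{-\lambda_t}$ is concave. Moreover, $-\Phi(S)=\prod_tX_t^{-\gamma_t}$ is proportional to the density of $Q$. So $\mathbb E\Phi(S)\le\mathbb E\Phi(e^\rho A)$ is equivalent to

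$$\mathbb E_Q\prod_t\big(e^{-\rho}S_t/A_t\big)^{\lambda_t}\le1 .$$

Jensen's inequality gives $\gamma_1\rho\ge\sum_t\lambda_t\,\mathbb E_Q\log(S_t/A_t)$.

Round $t$ adds to $\mathbb E_Q\log(S/A)$ the expected Bernoulli divergence $\mathrm{KL}(q(\gamma_t)\|\hat q_t)$. By Pinsker's inequality this is at least $2\,\mathbb E_Q(q(\gamma_t)-\hat q_t)^2$. In particular, all terms of the sum are nonnegative. Keep only the last one, and use $\lambda_T\ge1$ and $\gamma_1\le2$. ∎

The next lemma builds a market in which $q(\gamma)$ oscillates about $\sqrt\delta$ times.

**Lemma 14** *There are absolute constants $c_1,c_2>0$ with the following property. Let $\delta\ge\log3$ and $H=\max(1,\lfloor\sqrt{\delta/10}\rfloor)$. There is a market with $\log(C/c)\le\delta$, and there are $H$ disjoint intervals of length $1/(4H)$ in $[1,2]$, such that for $\gamma,\gamma'$ in the same interval,*

$$q(\gamma)\in[\tfrac14,\tfrac34],\qquad|q(\gamma)-q(\gamma')|\ge c_1H|\gamma-\gamma'|,\qquad \mathrm{KL}(Q_\gamma\|Q_{\gamma'})\le c_2H^2(\gamma-\gamma')^2 .$$

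**Proof** If $\delta<10$, use the market of Proposition 6 and the interval $[1,5/4]$. Here $\psi=\log9$, so $q(\gamma)\in[1/2,3/4]$, and $q$ is smooth with nonvanishing derivative. The claims follow by compactness.

If $\delta\ge10$, draw a level $j\in\{0,\dots,H\}$ with probability proportional to $e^{-8Hj-4j^2}$. Set $\xi=e^{-8Hj}$, and let the sign be $+$ exactly when $j$ is even. Then $\log(C/c)=8H^2+\log3\le\delta$.

Write $x=H(\gamma-1)$. After reweighting by $\xi^{-\gamma}$, level $j$ has weight proportional to $e^{-4(j-x)^2}$. These weights also give the law of $j$ under $Q_\gamma$, conditional on the sign. We use the intervals $x\in[i+\frac38,i+\frac58]$ for $0\le i<H$.

Fix a sign, and let $j_0\in\{i,i+1\}$ be the level with that sign. As $|j_0-x|\le5/8$, level $j_0+2k$ has at most $e^{-6k^2}$ times the weight of $j_0$. Two bounds follow:

- the other levels of this sign have total relative weight at most $0.005$;
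- $\mathbb E[(j-j_0)^2\mid\text{sign}]\le\sum_{k\ne0}4k^2e^{-6k^2}<0.02$, and hence $\mathbb E[|j-j_0|\mid\text{sign}]\le0.01$.

Consequently $|\psi|\le8|x-i-\frac12|+0.005\le1.01$, and

$$|d\psi/dx|=8\,\big|\mathbb E[j\mid+]-\mathbb E[j\mid-]\big|\in[7.8,\,8.2].$$

By (8), the log-odds of $q$ are at most $0.51$ in absolute value, and their derivative in $x$ has absolute value in $[2,5]$. So $q\in[1/4,3/4]$ and $|dq/dx|\in[3/8,5/4]$.

The sign contributes at most $\frac{16}3(q(\gamma)-q(\gamma'))^2\le\frac{25}3(x-x')^2$ to the divergence. Given the sign, $j$ follows an exponential family with natural parameter $8x$ and variance at most $0.02$ on the interval. This contributes at most $0.64(x-x')^2$. So $c_1=3/8$ and $c_2=9$ suffice in this case. ∎

**Proof of Theorem 5** Use the market of Lemma 14. We have $H^2\ge\delta/40$ and $H\le T$. Put

$$k=\lfloor(T/H)^{1/3}\rfloor\ge1,\qquad \kappa=\min\big(\tfrac18,(2c_2)^{-1/2}\big).$$

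Cut each of the $H$ intervals into $k$ equal parts. In each part, choose two points at distance $\kappa/(Hk)$. List the $Hk$ parts in decreasing order and give each a *stage* of $k^2$ consecutive rounds. In each stage, an independent fair bit selects which of the two points is used as $\gamma_t$. Any remaining rounds repeat the last value. Every sequence obtained in this way satisfies the hypotheses of Lemma 13.

Fix a round $t$ in a stage, and fix the bits of all other stages. Under the two values of the remaining bit, the $Q$-laws of the history before $t$, including the algorithm's randomness, have divergence at most $k^2\cdot c_2\kappa^2/k^2\le1/2$. By Pinsker's inequality they share mass at least $1/2$. The two values of $q(\gamma_t)$ differ by at least $c_1\kappa/k$. Averaged over the bit, therefore,

$$\mathbb E_Q\big(q(\gamma_t)-\hat q_t\big)^2\ \ge\ \frac12\Big(\frac{c_1\kappa}{2k}\Big)^2 .$$

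Sum over the $Hk^3$ rounds in stages. For some choice of the bits, Lemma 13 gives the lower bound

$$\frac{c_1^2\kappa^2}{8}Hk\ \ge\ \frac{c_1^2\kappa^2}{16}(TH^2)^{1/3}\ \ge\ \frac{c_1^2\kappa^2}{16}\Big(\frac{T\delta}{40}\Big)^{1/3}.$$

∎

**Proof of Proposition 6** Apply Lemma 13 with $\gamma_t=2$ for $t\le T/2$ and $\gamma_t=1$ afterwards. The values $q(1)$ and $q(2)$ are distinct and lie in $[1/2,3/4]$. Define

$$F(p)=\max_{q\in[1/4,3/4]}\big\{p\log(4q)+(1-p)\log(4(1-q))\big\}.$$

This function is Lipschitz on $[0,1]$ and strictly convex on $[1/4,3/4]$.

We have $\mathbb E_Q\log S_T=\sum_tF(q(\gamma_t))$. The best constant rebalanced portfolio has log-wealth $TF(\hat p)$, where $\hat p$ is the frequency of sign $+$. Let $\bar q$ be the average of the $q(\gamma_t)$. Since $\mathbb E_Q|\hat p-\bar q|\le T^{-1/2}$,

$$\mathbb E_Q\log(S_T/A_T)\ \ge\ \sum_tF(q(\gamma_t))-TF(\bar q)-O(\sqrt T)\ =\ \Omega(T).$$

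∎
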